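# User capacity of CDMA systems that are spread by scrambled Walsh–Hadamard sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest load $\beta$ supported by the code division multiple access (CDMA) system of Takeda, Uda and Kabashima is determined to leading order. In this system, each group of $N=2^n$ users employs the Walsh–Hadamard basis multiplied by a random sign pattern. Binary symbols, equal amplitudes and optimal demodulation are assumed, and the Gaussian capacity per chip, $C$, is assumed to diverge with $N$. The bit error rate then vanishes if $\beta$ is below $\min\{C,\beta_c\}$ by a fixed factor, and stays positive if $\beta$ is above it by a fixed factor, where $\beta_c=\frac12\sqrt{n\ln n}$. The ceiling $\beta_c$ is invisible in the eigenvalue spectrum and arises from divisibility by powers of two. For $N=2048$ and $\beta=4$, it forces a bit error rate above $1.75\%$ for all sign patterns and all noise levels.

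## Introduction

Large-system analysis has made it possible to describe multiuser communication by a few macroscopic parameters. Tanaka [1] evaluated the performance of CDMA with independent random sequences, the basic model, by the replica method. Rigorous versions for Gaussian sequences followed [2].

Takeda, Uda and Kabashima [3] extended the calculation to correlated sequences by retaining only the eigenvalue spectrum of the cross-correlation matrix. Their example divides the users into groups of $N$ orthogonal sequences, implemented by scrambling one Walsh–Hadamard basis with a random gauge vector for each group (see also [4]). At the noise level that they examined, this system outperformed the basic model. Later work showed that message passing algorithms behave on many structured matrices as they do on randomly rotated ones [5]. Whether information-theoretic limits share this universality is asked in [6].

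These studies keep the load fixed, which leaves aside a basic question: how many groups can the scrambled system carry? Without noise, independent random orthonormal bases carry any number. Independent binary sequences carry about $\frac12\log_2N$ users per chip, as in the coin weighing problem [7,8].

In this Letter, we show that the answer for the scrambled system is
$$\beta_c=\tfrac12\sqrt{n\ln n},\qquad n=\log_2N,$$
up to a factor $1+o(1)$. When the Gaussian capacity diverges, noise adds no restriction to leading order other than Shannon's bound. Thus, at high load and low noise, the ranking found in [3] is reversed.

The closest earlier results concern a single Walsh transform. Haghighatshoar, Abbe and Telatar [9] showed that $o(N)$ suitably selected coefficients retain almost all the entropy of a discrete memoryless source. Following Chen [10], the recent preprint [11] uses the reverse Minkowski theorem to show that the degree up to which exact coefficients are needed to determine a random Boolean function is $n/2-(1+o(1))\beta_c$. The scale $\beta_c$ and this use of lattices therefore appear already in [11]. However, that statement fixes the number of coefficients only within a factor $n^{o(1)}$. The obstacle to a sharp count is that the lattice theorem loses about $\log n$ bits per symbol, whereas a binary symbol has only one. We remove this loss by combining many independent copies of the posterior distribution into a vector of long integers. This gives the sharp constant, for random coefficients and with noise, and then for the CDMA system.

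## Modeling

Entropies are measured in bits, and $\log=\log_2$. We label chips $\mu$ and codes $k$ by $\mathbb F_2^n$ and put $W_{\mu k}=N^{-1/2}(-1)^{\mu\cdot k}$. There are $K=\beta N$ users, $\beta\ge1$. They fill $\lfloor\beta\rfloor$ groups, and the remaining users occupy any fixed set of codes in one more group. The base station receives
$$r=\sum_{g}D_gWb_g+\sigma\eta,\qquad D_g=\operatorname{diag}(\tau_g). \tag{1}$$
The symbols $b$ and the gauge entries $\tau_{\mu g}$ are independent uniform signs, absent users are assigned the symbol $0$, and $\eta$ is standard Gaussian. The receiver knows the gauges and $\sigma\ge0$.

Let $\mathcal I=N^{-1}\mathbb E\,I(b;r)$, and let $P_b$ be the bit error rate of the optimal demodulator, both averaged over the gauges. The Gaussian capacity is
$$C=\tfrac12\log(1+\beta/\sigma^2),$$
with $C=\infty$ for $\sigma=0$. The elementary bounds are $\mathcal I\le\beta$ and $\mathcal I\le C$.

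We use three known theorems. Below, $c,c_1,c_2,\dots$ are positive absolute constants.

**(A) Sharp thresholds** [12,13]. Consider a decreasing event of independent Bernoulli variables that form one or two classes of size $N-1$. Suppose that each class has a common parameter and is permuted transitively by symmetries of the event. If all parameters increase at unit rate, the probability $p$ of the event obeys $-p'\ge c\,n\,p(1-p)$. This is the influence inequality of [12] combined with Russo's formula.

**(B) Entropic polynomial Freiman–Ruzsa theorem** [14, Theorem 1.3]. For independent variables in $\mathbb F_5^N$, let
$$d[X;X']=H(X-X')-\tfrac12H(X)-\tfrac12H(X').$$
This distance obeys the triangle inequality. For every $X$ there is a subspace $Q$ with $d[X;U_Q]\le c_1d[X;X]$, where $U_Q$ is uniform on $Q$.

**(C) Reverse Minkowski theorem** [15]. Let $\rho(\Lambda)=\sum_{x\in\Lambda}e^{-\pi|x|^2}$. If $\Lambda$ has rank at most $2^n$ and all its sublattices have determinant at least $1$, then $\rho(10(n+2)\Lambda)\le3/2$.

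## Analysis

### An arithmetic upper bound

For $A\subseteq\{1,\dots,n\}$, let $\mu^A$ denote the vector whose entry at chip $\mu$ is $\prod_{i\in A}\mu_i\in\{0,1\}$. The substitution $(-1)^{\mu_i}=1-2\mu_i$ is triangular on monomials and shows that
$$\sqrt N\,W\mathbb Z^N=\bigoplus_A2^{|A|}\mu^A\,\mathbb Z. \tag{2}$$

**Proposition 1.** *Let $L=\lceil\beta\rceil$. Form the multiset that contains, for each $A$, the number $|A|$ once and the number $|A|+1$ exactly $L-1$ times. Let $v$ be the sum of its $N$ smallest members. For all gauges and all $\sigma$,*
$$\frac{I(b;r)}N\le\frac n2-\frac vN+\frac12\log\Big[2\pi e\Big(\frac L4+\frac1{12}\Big)\Big],
\qquad \frac n2-\frac vN\le\sqrt{\frac{n\ln L}2}. \tag{3}$$

*Proof.* Replace each active symbol by $x=(b+1)/2$, and put $y=\sqrt N\sum_gD_gWx_g$. Then $I(b;r)\le H(y)$. The vector $y$ lies in $\Lambda=\sum_g\Lambda_g$, where $\Lambda_g=\sqrt ND_gW\mathbb Z^N$.

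By (2), $\Lambda$ is generated by the vectors $2^{|A|}D_1\mu^A$ and $2^{|A|}(D_g-D_1)\mu^A$. Since $D_g-D_1$ is even, every maximal minor of these generators is divisible by $2^v$. Hence $\Lambda$ has index at least $2^v$ in $\mathbb Z^N$. The index of $\Lambda_1$ is $N^{N/2}$, so $H(y\bmod\Lambda_1)\le nN/2-v$.

Given its coset, $z=(\sqrt ND_1W)^{-1}y$ lies in a translate of $\mathbb Z^N$. Its conditional entropy therefore equals $h(z+u\mid\text{coset})$, where $u$ is independent and uniform on the unit cube. The covariance of $z+u$ is at most $L/4+1/12$ times the identity, which gives the first inequality.

For the second, replace $|A|+1$ by $|A|$, which can only decrease $v$. Jensen's inequality gives, for $\lambda>0$,
$$e^{\lambda(n/2-v/N)}\le\frac LN\sum_Ae^{\lambda(n/2-|A|)}\le Le^{\lambda^2n/8}.$$
Optimizing $\lambda$ completes the proof. ∎

### Reduction to randomly observed chips

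For the lower bound, it is useful to allow a slightly larger alphabet. Let $X$ have independent entries with a fixed symmetric law on $\{\pm1,\pm3\}$ of entropy $H_0\in[1,2]$. Put
$$V=WX+\vartheta Z,\qquad\vartheta=2^{-\ell},$$
where $Z$ is standard Gaussian and $\ell\ge0$.

The law of $(X,V)$ has two kinds of symmetry.

- Affine maps of the chip labels are induced by permutations and sign changes of $X$. They act transitively on the chips, and those fixing $0$ act transitively on the other chips.
- The shift $(T_aX)_k=X_{k+a}$ multiplies $V_\mu$ by $(-1)^{a\cdot\mu}$. The global change of sign is also a symmetry.

Let $\Omega$ contain each chip independently with probability $\alpha$, which we call its density. Entropies are evaluated for given $\Omega$, and $\mathbb E$ averages over it. Define $F_n(\alpha)=N^{-1}\mathbb E\,I(X;V_\Omega)$.

The $V_\mu$ are independent given $X$, so $I(X;V_\Omega)$ is submodular in $\Omega$. Thus $F_n$ is concave, $F_n\le H_0$, and
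$$e_n(\alpha):=F_n'(\alpha)=\mathbb E\,h(V_0\mid V_{\Omega\setminus0})-h(\vartheta Z_0)\in[0,\ell+2].$$

**Lemma 1.** *Consider (1) with $L$ full groups, symbols distributed as $X$, and $\sigma^2=L\vartheta^2$. Its average mutual information per chip is at least $LF_n(1/L)-\frac12\log e$.*

*Proof.* We may write $r_\mu=\tau_\mu\cdot\mathbf V_\mu$, where $\mathbf V_\mu\in\mathbb R^L$ collects chip $\mu$ of $L$ independent copies of $V$. The mean squared determinant of a random $L\times L$ sign matrix is $L!$, so we can fix one with squared determinant at least $L!$.

The entrywise product of each of its rows with $\tau_\mu$ is again uniform. For any observation $\mathcal G$ of the other chips, subadditivity therefore gives
$$\mathbb E\,h(\tau_\mu\cdot\mathbf V_\mu\mid\mathcal G)\ge\frac1L\,h(\mathbf V_\mu\mid\mathcal G)+\frac{\log L!}{2L}.$$
Replace the chips of $r$, one at a time, by an observation that reveals $\mathbf V_\mu$ with probability $1/L$ and nothing otherwise. This yields
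$$\mathbb E\,h(r)\ge L\,\mathbb E\,h(V_\Omega)+\frac{N\log L!}{2L},\qquad\alpha=1/L.$$
Subtract the noise entropy and use $L!\ge(L/e)^L$. ∎

The main step is the following.

**Proposition 2.** *If $\ell\to\infty$ and $\ell\le\beta_c$, then $F_n(H_0/\ell)\to H_0$.*

Suppose that $X$ remains uncertain given $V_\Omega$. We will combine copies of it into a vector of $q$-digit integers that has almost maximal entropy (Lemma 3). Each Walsh coefficient of this vector has little more entropy than a coefficient of $X$ (Lemmas 2 and 4). Yet a small set of coefficients almost determines the vector (Lemma 5). Each coefficient must therefore carry about $\ell$ bits.

### Doubling the spreading factor

For an independent copy $V'$ of $V$, define
$$\gamma_n(\alpha)=\mathbb E\big[h(V_0+V_0'\mid V_{\Omega\setminus0},V'_{\Omega\setminus0})-h(V_0\mid V_{\Omega\setminus0})\big].$$
The entropy power inequality gives $\gamma_n\ge1/2$. We control this gap by the gain obtained on doubling $N$, an idea familiar from polarization arguments [9].

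**Lemma 2.** *For $0\le2\Delta\le\alpha\le1/2$,*
$$2F_{n+1}(\alpha)\ge F_n(\alpha-\Delta)+F_n(\alpha+\Delta)+\int_{\alpha-\Delta}^{\alpha+\Delta}\Big(\gamma_n(x)-\frac12\Big)dx.$$
*In particular, $F_{n+1}(\alpha)\ge F_n(\alpha)$.*

*Proof.* The chips at level $n+1$ form pairs $(V_\mu\pm V_\mu')/\sqrt2$. Give each pair an independent uniform label $x_\mu\in[0,1]$. Observe both members if $x_\mu<\alpha-\Delta$, one randomly chosen member if $\alpha-\Delta\le x_\mu<\alpha+\Delta$, and neither otherwise.

Each chip is still observed with probability $\alpha$. Both members are observed with probability $\alpha-\Delta\ge\alpha^2$. By submodularity, applied to one pair at a time, the average information is at most $2NF_{n+1}(\alpha)$.

The fully observed pairs contribute $2NF_n(\alpha-\Delta)$. Apply the chain rule to the others in the order of their labels, and condition on both $V$ and $V'$ at all smaller labels. By the sign symmetry, a pair with label $x$ contributes at least $e_n(x)+\gamma_n(x)-1/2$ on average. Integration gives the claim. ∎

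### Sums of posterior copies

Fix $\Omega$ and take independent copies $(X^{(i)},Y^{(i)})$ of $(X,V_\Omega)$. Put
$$\Xi_M=\sum_{i\le M}X^{(i)},\qquad\phi_\Omega(M)=H(\Xi_M\bmod5\mid Y^{(1)},\dots,Y^{(M)}).$$

**Lemma 3.** *For $\delta,\varepsilon\in(0,1)$ there is an integer $M$ such that the following holds for all large $n$ and every $\ell$. If $\alpha\le n^{-1/4}$ and $F_n(\alpha+n^{-3/4})\le H_0-\delta$, then*
$$\mathbb E\,\phi_\Omega(M)\ge(1-\varepsilon)N\log5.$$

*Proof. Step 1: almost every chip is uncertain modulo $5$.* The vector $\omega=\sqrt NWX\bmod5$ determines $X$, because $N$ is invertible modulo $5$ and $\pm1,\pm3$ are distinct residues. Let $\Theta$ be an independent random set of density $\theta=\delta/8$, and put
$$u_\mu=H(\omega_\mu\mid V_{\Omega\setminus\mu},\omega_{\Theta\setminus\mu}).$$
Raise both densities by $s=n^{-3/4}$. At the raised densities,
$$\delta N\le\mathbb E\,H(X\mid V_\Omega)\le(\theta+s)N\log5+N\,\mathbb E\,u_0.$$
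Thus $\mathbb E\,u_0\ge\delta/2$, and the event $\{u_0\ge\delta/4\}$ has probability at least $\delta/10$.

This event is decreasing and invariant under linear maps of the chips. By (A), returning to the original densities increases its logarithmic odds by at least $cn^{1/4}$. Hence
$$\mathbb P(u_\mu<\delta/4)=o(1) \tag{4}$$
at densities $(\alpha,\theta)$, for every $\mu$.

*Step 2: an invariant subspace.* The function $\phi_\Omega$ is nondecreasing and at most $N\log5$. Given $\zeta>0$, there is therefore $M=2^j$ with $j\le3/\zeta$ such that $d_\Omega=\phi_\Omega(2M)-\phi_\Omega(M)$ satisfies $\mathbb E\,d_\Omega\le\zeta N$.

Fix $\Omega$. Let $\Xi_y$ have the law of $\Xi_M\bmod5$ given that the $M$ observations equal $y$. By the sign symmetry, $\mathbb E_{y,y'}d[\Xi_y;\Xi_{y'}]=d_\Omega$. Choose $y_0$ with $\mathbb E_yd[\Xi_y;\Xi_{y_0}]\le d_\Omega$. Then $d[\Xi_{y_0};\Xi_{y_0}]\le2d_\Omega$. By (B) and the triangle inequality, the minimum over subspaces of
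$$\Phi(Q)=\mathbb E_yd[\Xi_y;U_Q]=\mathbb E_yH(\Xi_y\bmod Q)+\tfrac12\log|Q|-\tfrac12\phi_\Omega(M)$$
is at most $c_2d_\Omega$.

Submodularity of entropy gives $\Phi(Q+Q')+\Phi(Q\cap Q')\le\Phi(Q)+\Phi(Q')$. There is thus a unique largest minimizer $Q$. Since $\Phi(T_aQ)=\Phi(Q)$ for all $a$, this subspace is invariant under all shifts.

The Walsh vectors diagonalize the shifts over $\mathbb F_5$, with distinct characters. Therefore $Q$ is spanned by the Walsh vectors whose labels lie outside some set $\mathcal D=\mathcal D(\Omega)$, and $X\bmod Q$ is equivalent to $\omega_{\mathcal D}$.

Now $2\Phi(Q)$ is the sum of the two nonnegative terms $\mathbb E_yH(\Xi_y\bmod Q)$ and $\mathbb E_yH(\Xi_y\bmod Q)+\log|Q|-\phi_\Omega(M)$. Adding independent summands does not decrease entropy, so
$$H(\omega_{\mathcal D}\mid V_\Omega)\le2c_2d_\Omega,\qquad
\phi_\Omega(M)\ge(N-|\mathcal D|)\log5-2c_2d_\Omega. \tag{5}$$

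*Step 3: the set $\mathcal D$ is small.* The chain rule gives
$$H(\omega_{\mathcal D}\mid V_\Omega)\ge\mathbb E_\Theta H(\omega_{\mathcal D\cap\Theta}\mid V_\Omega)\ge\theta\sum_{\mu\in\mathcal D\setminus\Omega}\mathbb E_\Theta u_\mu.$$
With (4), (5) and $\alpha=o(1)$, this yields $\mathbb E|\mathcal D|\le o(N)+64c_2\zeta N/\delta^2$. For sufficiently small $\zeta$, the second inequality in (5) proves the bound. By monotonicity of $\phi_\Omega$, we may replace $M$ by $2^{\lceil3/\zeta\rceil}$. ∎

The next estimate is an instance of entropic sumset calculus [14,16].

**Lemma 4.** *Fix $\Omega$. Let $(V_0^{(i,j)},Y^{(i,j)})$ be independent copies of $(V_0,V_{\Omega\setminus0})$, and condition all entropies on all the $Y^{(i,j)}$. With $\gamma=h(V_0+V_0')-h(V_0)$,*
$$h\Big(\sum_{j=0}^{q-1}5^j\sum_{i=1}^MV_0^{(i,j)}\Big)\le h(V_0)+9qM\gamma.$$

*Proof.* For independent variables, submodularity gives
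$$h(A_1+A_2+A_3)-h(A_1+A_2)\le h(A_2+A_3)-h(A_2). \tag{6}$$
Let $B_1,B_2,B_3$ be independent sums of $M$ copies each. By (6) and the sign symmetry,
$$h(B_1)\le h(V_0)+(M-1)\gamma,\qquad h(B_1\pm B_2)\le h(B_1)+M\gamma.$$
Put $G=B_1+jB_2-B_3$ and $G'=B_2+B_3$. Then
$$h(G)+h(G')\ge h(G+G')+h(G'\mid G+G')\ge h(B_1+(j+1)B_2)+h(B_3).$$
Also $h(G)\le h(B_1+jB_2)+M\gamma$ by (6). Increasing $j$ by one therefore costs at most $2M\gamma$, and $h(B_1+5B_2)\le h(B_1)+9M\gamma$.

By (6), each new digit in the sum of the lemma costs at most $h(5^{j-1}B_1+5^jB_2)-h(5^{j-1}B_1)\le9M\gamma$. ∎

### Recovery of long integers

**Lemma 5.** *Fix $\varepsilon\in(0,1/2)$. Suppose that $n^{1/3}\le\ell\le(1+o(1))\beta_c$ and that $\log w$ is of order $\log^2n$. Put $\kappa=\log w/((1-\varepsilon)\ell)$. For large $n$, there is a set $\Gamma$ of at most $(1+\varepsilon)\kappa N$ chips such that*
$$H\big(S\mid(WS+w\vartheta Z)_\Gamma\big)=O(N\log n)$$
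*uniformly over random vectors $S\in\mathbb Z^N$ that are independent of $Z$ and satisfy $\mathbb E|S|^2\le9w^2N$.*

*Proof. Step 1: determinants.* For a set $E$ of chips, let $\mathbb Z_E$ be the lattice of integer vectors $x$ for which $Wx$ is supported on $E$. Put $\operatorname{ht}(E)=\log\det\mathbb Z_E\ge0$. Let $\operatorname{rk}_j(E)$ be the rank over $\mathbb F_2$ of the monomials of degree at most $j$ restricted to $E$, and let $R_j=2^{-n}\sum_{i\le j}\binom ni$.

The dual of $\mathbb Z_E$ is the orthogonal projection of $\mathbb Z^N$ onto its span. In Walsh coordinates, this is $N^{-1/2}$ times the restriction of (2) to $E$. That restriction contains $N\mathbb Z^E$, so its index in $\mathbb Z^E$ is a power of two.

Choose monomials greedily by degree to form a basis of $\mathbb F_2^E$. The corresponding minor of the generators in (2) is an odd multiple of $2^{\sum|A|}$, so the index is at most $2^{\sum|A|}$. Since $\sum|A|=\sum_{j<n}(|E|-\operatorname{rk}_j(E))$ and $\sum_{j<n}R_j=n/2$,
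$$\operatorname{ht}(E)\ge\sum_{j=0}^{n-1}\big(\operatorname{rk}_j(E)-R_j|E|\big). \tag{7}$$

*Step 2: choice of $\Gamma$.* We use the erasure argument for Reed–Muller codes [17]. Give the chips independent uniform labels $x_\mu\in[0,1]$. Let $\mathcal B_j$ consist of the chips at which $\operatorname{rk}_j$ increases when chips are added in the order of their labels. Then $|\mathcal B_j|=R_jN$ and $\operatorname{rk}_j(E)\ge|E\cap\mathcal B_j|$ for every $E$.

By affine invariance, $p_j(x)=\mathbb P(\mu\in\mathcal B_j\mid x_\mu=x)$ does not depend on $\mu$, and $\int_0^1p_j=R_j$. Theorem (A) gives $\int_0^1p_j(1-p_j)=O(1/n)$. Since $p_j$ is nonincreasing, it follows that $\int_0^1|p_j-1_{x<R_j}|=O(1/n)$. Hence
$$\mathrm{Err}=\sum_{j<n}\sum_\mu\big|1_{\mu\in\mathcal B_j}-1_{x_\mu<R_j}\big|$$
has mean $O(N)$.

Let $J(x)=\#\{0\le j<n:R_j\le x\}$, which is binomial with parameters $(n,1/2)$ when $x$ is uniform. By (7), simultaneously for all $E$,
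$$\operatorname{ht}(E)\ge\sum_{\mu\in E}\big(n/2-J(x_\mu)\big)-\mathrm{Err}.$$
Put $\Gamma=\{\mu:x_\mu>1-\kappa\}$ and $t=\mathbb E[J(x)-n/2\mid x>1-\kappa]$. The mean of $n/2-J(x)$ given $x\le1-\kappa$ is $\kappa t/(1-\kappa)\ge\kappa t$.

By the Chebyshev and Markov inequalities, we can fix a realization of $\Gamma$ with $|\Gamma|\le(1+\varepsilon)\kappa N$ and $\mathbb E[\mathrm{Err}\mid\Gamma]=O(N)$. Averaging the labels given $\Gamma$ yields
$$\operatorname{ht}(E)\ge\kappa t|E\setminus\Gamma|-t|E\cap\Gamma|-O(N). \tag{8}$$

We have $\ln(1/\kappa)=(1-o(1))\ln\ell$. The binomial moderate deviation estimate therefore gives $t\ge(1-o(1))\sqrt{(n\ln\ell)/2}$. The function $\ell^2/\ln\ell$ is increasing for large $\ell$ and equals $(1+o(1))n/2$ at $\ell=\beta_c$. Thus $t\ge(1-\varepsilon)\ell$.

Since $\operatorname{ht}(E)\ge0$, we may multiply the right side of (8) by $(1-\varepsilon)\ell/t\le1$. This gives
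$$\operatorname{ht}(E)\ge|E\setminus\Gamma|\log w-(1-\varepsilon)\ell\,|E\cap\Gamma|-O(N). \tag{9}$$

*Step 3: Gaussian mass.* Let $\Lambda$ be the image of $\mathbb Z^N$ under
$$x\mapsto\frac{\big(x,\ (Wx)_\Gamma/\vartheta\big)}{\sqrt{2\pi}\,w}.$$
The logarithm of the determinant is submodular on sublattices [18]. Hence there is a unique largest sublattice $\Lambda_*$ of minimal determinant, where the zero lattice has determinant $1$. It is primitive and invariant under the isometries induced by the $T_a$. It is therefore the image of some $\mathbb Z_E$, and
$$\log\det\Lambda_*\ge\operatorname{ht}(E)+\ell|E\cap\Gamma|-|E|\log w-2N\ge-O(N).$$
Here we used (9) and $\log w\le\varepsilon\ell$.

By minimality, both $\Lambda/\Lambda_*$ and the dual $\Lambda_*^\vee$ satisfy the hypothesis of (C). Poisson summation gives the following standard facts [19]:

- $\rho(\Lambda_*)=\rho(\Lambda_*^\vee)/\det\Lambda_*$.
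- A translate of a lattice has no greater mass than the lattice itself. In particular, $\rho(\Lambda)\le\rho(\Lambda_*)\rho(\Lambda/\Lambda_*)$.
- $\rho(\Lambda')\le a^{\operatorname{rank}\Lambda'}\rho(a\Lambda')$ for $a\ge1$.

Consequently,
$$\rho(\Lambda)\le\frac94\,\frac{(10(n+2))^N}{\det\Lambda_*}=2^{O(N\log n)}.$$

*Step 4: entropy.* Given the observation $z$, use the trial distribution on $\mathbb Z^N$ proportional to
$$\exp\Big(-\frac{|x|^2}{2w^2}-\frac{|(Wx)_\Gamma-z|^2}{2w^2\vartheta^2}\Big).$$
Its normalization is the mass of a translate of $\Lambda$ and is at most $\rho(\Lambda)$. The exponent at $x=S$ has mean at least $-5N$. Gibbs' inequality bounds the conditional entropy by $\log\rho(\Lambda)+O(N)$. ∎

### Evaluation of the mutual information

*Proof of Proposition 2.* Put $\alpha_0=H_0/\ell$. By Lemma 2, we may replace $n$ by $\min\{n,\lfloor\ell^3\rfloor\}$. We can thus assume $n^{1/3}\le\ell\le\beta_c$. Suppose that $F_n(\alpha_0)\le H_0-\delta$ along a subsequence, with $\delta\in(0,1)$, and fix $\varepsilon<\delta/8$.

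Let $\nu=\lfloor n/\log n\rfloor$. The increments $F_{m+1}-F_m$ are nonnegative and their sum is at most $2$. Hence some $m\in[n-\nu,n)$ satisfies
$$\int_0^{\alpha_0}(F_{m+1}-F_m)\le2\alpha_0/\nu.$$
Integrate Lemma 2 over $\alpha\in[2\Delta,\alpha_0]$, using
$$2F_m(\alpha)-F_m(\alpha-\Delta)-F_m(\alpha+\Delta)\le\Delta\,[e_m(\alpha-\Delta)-e_m(\alpha+\Delta)].$$
The result is
$$2\Delta\int_{3\Delta}^{\alpha_0-\Delta}\Big(\gamma_m-\frac12\Big)\le\frac{4\alpha_0}\nu+2\Delta^2(\ell+2).$$
For $\Delta=\alpha_0/\sqrt\nu$, the mean of $\gamma_m$ on this interval is $O(1+\ell/\sqrt\nu)=O(\log n)$.

We now work at level $m$ and rename it $n$. The hypotheses of Lemma 5 on $\ell$ hold, and still $F_n(\alpha_0)\le H_0-\delta$. All $\alpha\in[0,\alpha_0]$ outside a set of measure $o(\alpha_0)$ satisfy $\gamma_n(\alpha)=O(\log^2n)$ and $\alpha+n^{-3/4}\le\alpha_0$.

Fix such an $\alpha$. Take $M$ from Lemma 3 and put $q=\lceil\log^2n\rceil$. With a common $\Omega$, form independent copies $\Xi^{(j)}$ of $\Xi_M$, and set
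$$S=\sum_{j<q}5^j\,\Xi^{(j)},\qquad w^2=M\sum_{j<q}25^j.$$
Then $\mathbb E|S|^2\le9w^2N$ and $\log w=q\log5+O(1)$. Let $\mathcal Y$ denote all $qM$ observations.

Write $S=\Xi^{(0)}+5S'$. The chain rule and conditional independence give
$$H(S\mid\mathcal Y)\ge H(S\bmod5\mid\mathcal Y)+H(S\mid\Xi^{(0)},\mathcal Y)=\phi_\Omega(M)+H(S'\mid\mathcal Y).$$
Iterating and applying Lemma 3, we obtain
$$\mathbb E\,H(S\mid\mathcal Y)\ge(1-\varepsilon)qN\log5. \tag{10}$$

For an upper bound, put $V^S=WS+w\vartheta Z$ with fresh noise. Lemma 5, subadditivity and $w\ge1$ give
$$H(S\mid\mathcal Y)\le\sum_{\mu\in\Gamma}\big[h(V^S_\mu\mid\mathcal Y)-h(\vartheta Z_0)\big]+O(N\log n).$$
After averaging over $\Omega$, all summands are equal. In the summand for $\mu=0$, delete chip $0$ from each observation, which cannot decrease the entropy. The joint law of $V_0^S$ and the remaining observations is then exactly that of Lemma 4. Therefore
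$$\mathbb E\,H(S\mid\mathcal Y)\le(1+\varepsilon)\kappa N\big[e_n(\alpha)+9qM\gamma_n(\alpha)\big]+O(N\log n). \tag{11}$$

We have $\kappa=(1+o(1))q\log5/((1-\varepsilon)\ell)$, $\log n=o(q)$ and $qM\gamma_n=O(\log^4n)=o(\ell)$. Comparing (10) and (11) gives $e_n(\alpha)\ge(1-4\varepsilon)\ell$ for large $n$, uniformly over the admissible $\alpha$. Integration yields $F_n(\alpha_0)\ge(1-4\varepsilon-o(1))H_0>H_0-\delta$, a contradiction. ∎

Now consider $L\to\infty$ full groups with symbols distributed as $X$, and suppose that $L/\sigma^2\to\infty$. Put $\ell=\min\{\frac12\log(L/\sigma^2),\beta_c\}$. Increase the noise variance to $L2^{-2\ell}$ and apply Lemma 1. Proposition 2, with the concavity and monotonicity of $F_n$, then gives
$$N^{-1}\mathbb E\,I(\text{symbols};r)\ge(1-o(1))\min\{LH_0,\ell\}. \tag{12}$$

Take binary symbols and $L=\lfloor\beta\rfloor$, conditioning on the incomplete group. Combining (12) with Proposition 1 and the elementary bounds proves our first main result.

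**Theorem 1.** *Let $N=2^n\to\infty$, with $\beta\to\infty$, $\beta/\sigma^2\to\infty$ and $\beta\le n^{1/2+o(1)}$. The value $\sigma=0$ is allowed. Then*
$$\mathcal I=(1+o(1))\min\Big\{\beta,\ \tfrac12\log\big(1+\beta/\sigma^2\big),\ \tfrac12\sqrt{n\ln n}\Big\}.$$

Two comments are in order. First, the third term cannot be read from the spectrum. At integer load, replacing each $D_gW$ by an independent Haar orthogonal matrix preserves the spectrum exactly. It also makes the noiseless channel injective with probability one, so that $\mathcal I=\beta$ at $\sigma=0$. Second, the upper bound holds for all gauges. Optimizing them cannot improve on random gauges to leading order.

## Limit of reliable demodulation

Full mutual information does not by itself imply a small bit error rate, since a few distant competitors cost almost no entropy. The larger alphabet allows us to exclude this possibility.

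**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Let $N=2^n\to\infty$, $\beta\ge1$ and $C\to\infty$.*

*(a) If $\beta\le(1-\varepsilon)\min\{C,\beta_c\}$, then $P_b\to0$.*

*(b) If $\beta\ge(1+\varepsilon)\min\{C,\beta_c\}$, then $h_2(P_b)\ge\varepsilon/(1+\varepsilon)-o(1)$, where $h_2$ is the binary entropy. This holds for every choice of gauges.*

*Proof.* (b) Fano's inequality gives $h_2(P_b)\ge1-I(b;r)/K$. Use $I(b;r)\le NC$, or Proposition 1 together with the fact that $\sqrt{\ln(\beta+1)}/\beta$ decreases in $\beta$.

(a) Adding users cannot lower the error probability of an existing user, because the receiver could simulate them. Since the groups are exchangeable, it suffices to treat $L=\lceil(1-\varepsilon)\min\{C,\beta_c\}\rceil$ full groups. Let $K=LN$ for this system.

In this proof, $k$ runs over all users and $s_k$ is the sequence of user $k$. Let the $\xi_k$ be independent, equal to $0$ with probability $1-p$ and to each of $\pm2$ with probability $p/2$. Put $X=b+\xi$ and $r'=r+\sum_ks_k\xi_k$. Fix $p\in(0,1/2]$ so small that $H_0\le1/(1-\varepsilon/2)$. Then $LH_0\le\ell$ for large $n$, and (12) applies with minimum $LH_0$.

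With all informations averaged over the gauges,
$$KH_0-o(K)\le I(X;r')\le K+I(\xi;r')\le K+\sum_kI(\xi_k;r^{(k)}),$$
where $r^{(k)}=r+s_k\xi_k$. The last step uses the independence of the $\xi_k$.

The chain $\xi_k\to X_k\to r^{(k)}$ is Markov, and $I(\xi_k;X_k)=H_0-1$. Hence $I(\xi_k;X_k\mid r^{(k)})\to0$ on average over $k$. Pinsker's inequality gives, in the same average,
$$\mathbb E\,\big|\mathbb P(\xi_k\ne0\mid r^{(k)})-\mathbb P(\xi_k\ne0\mid X_k)\big|\to0.$$
The second probability is $1$ if $X_k=3$, and is $p/(2-p)\le1/3$ if $X_k=1$. Both events have fixed positive probability. Comparing the first probability with $2/3$ therefore distinguishes them with vanishing average error.

The laws of $r^{(k)}$ under these two events are the laws of $r+2s_k$ given $b_k=+1$ and $b_k=-1$, respectively. Applying the same test to $r+2s_k$ demodulates $b_k$. ∎

## Example

The ceiling is already effective at $N=2048$, the size simulated in [3]. Take $\beta=4$. The $N$ smallest members of the multiset in Proposition 1 are as follows.

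| Value | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Multiplicity | 1 | 14 | 88 | 330 | 825 | 790 |

Thus $v=8430$, and (3) gives $I(b;r)<3.489N$. Fano's inequality implies $h_2(P_b)>0.1277$, and hence
$$P_b>0.0175$$
for every choice of gauges and every noise level.

For comparison, take independent binary sequences and $\sigma=0$. A competitor that differs from the transmitted symbols in $j$ positions gives the same signal with probability at most $\min\{1/2,\sqrt{2/(\pi j)}\}^N$. Splitting the union bound at $j=200$, with $K=8192$, bounds the probability of any error by
$$(eK/200)^{200}\,2^{-N}+2^K(100\pi)^{-N/2}<2^{-300}.$$

Splitting instead at $j=N/(4\log K)$ shows that the basic model is asymptotically error-free for $\beta\le(1/2-\varepsilon)n$. It therefore outperforms the scrambled system without noise throughout the range
$$(1+\varepsilon)\tfrac12\sqrt{n\ln n}\le\beta\le(\tfrac12-\varepsilon)n.$$
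This does not conflict with the experiments in [3], which used moderate noise and smaller loads.

## Summary

We have determined, to leading order, the user capacity of CDMA with scrambled Walsh–Hadamard groups and binary symbols when the Gaussian capacity diverges. Shannon's bound is attained up to the load $\frac12\sqrt{n\ln n}$. Beyond this load, the divisibility structure of the sequences prevents reliable demodulation at any noise level.

The results concern the optimal demodulator and do not provide an efficient algorithm. They also do not decide the exactness of the replica formula of [3] at fixed load and fixed noise. Finer asymptotics of the threshold, and the corresponding ceiling for other Hadamard matrices, remain to be examined.
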